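\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{lemnonum}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Prob}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\hat{\mathbf{s}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}^n}
\newcommand{\CAP}{\mathrm{CAP}}
\newcommand{\MAYBE}{\mathtt{maybe}}
\newcommand{\NO}{\mathtt{no}}
\newcommand{\id}[1]{\,\mathrm{d}#1}

\begin{document}

\title{Quadratic Similarity Queries on Gaussian Data:\\
Short Proofs of Finite Blocklength Bounds}
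\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider similarity queries that are answered from compressed data
without false negatives. Data and query are independent standard Gaussian
vectors of length $n\geq2$. For this setting, Steiner, Dempfle, Ingber and
Weissman proved a finite blocklength achievability bound for shape-gain
quantizers, and complemented it with a converse.

We give a shorter proof of the achievability bound, in which the geometric
case analysis is replaced by the minimization of $r+c/r$ over an interval.
The same description of similarity shows, in a few lines, that their
genie-aided upper bound is also a lower bound for every scheme, up to an
explicit factor. This implies their converse whenever the reduced distances
in its statement are nonnegative. As in earlier work, the lower bound uses
the isoperimetric inequality on the sphere, of which we include a proof.
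\end{abstract}

\section{Introduction}

A large database can be searched more cheaply if most entries are ruled out
on the basis of short signatures. When no similar entry may be missed, the
cost of such compression is the probability that an entry cannot be ruled
out.

In \cite{ICW}, Ingber, Courtade and Weissman determine the minimal rate and
the best exponent of this probability for Gaussian data. Steiner et al.\
\cite{SDIW} treat finite blocklengths. Their principal result is an
achievability bound for shape-gain quantizers \cite[Theorem~3]{SDIW}, along
with a genie-aided variant \cite[Theorem~4]{SDIW}. The work lies in finding
the probability of an expanded spherical cap. This is done in two appendices,
first for thin and then for thick caps, by distinguishing geometric
configurations. The accompanying converse \cite[Theorem~5]{SDIW} starts from
an inequality of \cite{ICW}, which involves a typical shell and two successive
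reductions of the similarity threshold. We know of no simpler published proofs
of these bounds.

In this paper we fix the lengths of both vectors at the outset. Similarity
then means that their angle is at most a number $\psi$, and both bounds follow
from this remark.
\begin{itemize}
\item For achievability, it remains to choose the length in the quantization
interval that maximizes $\psi$. One formula results, for thin and thick caps
alike, and all cases of \cite{SDIW} are values of it. This proves the
achievability theorems in full.
\item For the converse, the directions are already uniform on a sphere, so no
typical shell and no reduced threshold are needed. The resulting bound implies
\cite[Theorem~5]{SDIW} when the reduced distances in that theorem are
nonnegative (see Section~\ref{sec:compare}).
\end{itemize}

Several ingredients are borrowed. The scheme is that of \cite{SDIW}. The plan
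of discarding small cells and applying isoperimetry to the others is due to
\cite{ICW}, and the exponent found there already has the asymptotic form of our
integrands. For unit vectors, the expansion of a cap and a related counting
bound also appear in \cite[Proposition~IV.2, Theorem~IV.10]{CapCover}. Our
contribution is the one-variable treatment of thick caps and the converse at
exact lengths. No result of these papers is used in our proofs. The side result
of \cite{SDIW} on wrapped spherical codes is not considered here.

The next two subsections fix the notation. Section~\ref{sec:ach} treats
achievability, Section~\ref{sec:conv} treats the converse, and
Section~\ref{sec:concl} concludes.

\subsection{Problem Setting}

Throughout, $n\geq2$, $D>0$, and all maps are Borel measurable. Let
$d(\bx,\by)\triangleq\frac1n\norm{\bx-\by}^2$. The $D$-expansion $\Gamma^D(A)$
of $A\subseteq\Reals^n$ is the set of all $\by$ with $d(\bx,\by)\leq D$ for
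some $\bx\in A$.

\begin{defn}[\cite{ICW}]
A system of rate $R$ is a pair of maps $Q:\Reals^n\to[1:2^{nR}]$ and
$g:[1:2^{nR}]\times\Reals^n\to\{\NO,\MAYBE\}$. It is $D$-\emph{admissible} if
$d(\bx,\by)\leq D$ implies $g(Q(\bx),\by)=\MAYBE$.
\end{defn}

The vectors $\bX,\bY\in\Reals^n$ are independent and standard Gaussian, and
$\Prob{\MAYBE}$ stands for $\Prob{g(Q(\bX),\bY)=\MAYBE}$. By rotational
invariance, the two gains $\norm{\bX},\norm{\bY}$ and the two shapes
$\bX/\norm{\bX},\bY/\norm{\bY}$ are mutually independent. The shapes follow the
uniform distribution $\sigma$ on the unit sphere $\cS\subset\Reals^n$. We
write $f$ for the $\chi_n$ density of the gains.

\subsection{Spherical Geometry}

For $\be\in\cS$, let
\[
\Omega(\varphi)\triangleq\sigma\{\bv\in\cS:\angle(\bv,\be)\leq\varphi\}.
\]
This does not depend on $\be$. It increases strictly and continuously from $0$
to $1$ on $[0,\pi]$, equals $1$ for $\varphi\geq\pi$, and satisfies
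$\Omega(-\infty)=0$. For $0\leq a<\infty$, $a\leq b\leq\infty$, $\bs\in\cS$ and
$\theta\in[0,\pi]$, define the cap
\[
\CAP_{a,b}(\bs,\theta)\triangleq
\{r\bu: r\in[a,b]\cap\Reals,\ \bu\in\cS,\ \angle(\bu,\bs)\leq\theta\}.
\]
It is thin if $a=b$ and thick otherwise.

For $r,t>0$, put
\[
\kappa(r,t)\triangleq\frac{1}{2t}\left(r+\frac{t^2-nD}{r}\right).
\]
Set $\kappa(0,t)=-\infty$ if $t^2\leq nD$, and $\kappa(0,t)=+\infty$ otherwise.
Let
\[
\psi(r,t)\triangleq\max\{\varphi\in[0,\pi]:\cos\varphi\geq\kappa(r,t)\},
\qquad\max\emptyset\triangleq-\infty .
\]
Thus $\psi=\arccos\kappa$ whenever $|\kappa|\leq1$. Expanding
$\norm{r\bu-t\bv}^2$ shows that, for $\bu,\bv\in\cS$, $r\geq0$ and $t>0$,
\begin{equation}\label{eq:key}
d(r\bu,t\bv)\leq D\quad\Longleftrightarrow\quad\angle(\bu,\bv)\leq\psi(r,t).
\end{equation}

\section{Achievability}\label{sec:ach}

\subsection{The Shape-Gain Scheme}

The gain quantizer has $2^{nR_G}$ intervals, with endpoints
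$0=r_0<r_1<\dots<r_{2^{nR_G}}=\infty$. The shape quantizer has $2^{nR_S}$
codewords $\bs_l\in\cS$ and covering angle $\theta$. That is, it maps each unit
vector to a codeword at angle at most $\theta$. The signature of $\bx$ is the
pair $(k,l)$ of indices of its gain and shape, the shape of $\mathbf0$ being
arbitrary. The query function returns $\MAYBE$ exactly when
\begin{equation}\label{eq:rule}
\by\in\Gamma^D\bigl(\CAP_{r_{k-1},r_k}(\bs_l,\theta)\bigr).
\end{equation}

\subsection{Analysis of the Scheme}

We show that every sphere around the origin meets the set in \eqref{eq:rule}
in a cap of explicit angle.

\begin{prop}\label{prop:cap}
For $t>0$, let $r_{a,b}(t)$ be the point of $[a,b]$ nearest to
$\sqrt{(t^2-nD)_+}$, where $z_+=\max(z,0)$. Then, for $\bv\in\cS$,
\begin{equation}\label{eq:slice}
t\bv\in\Gamma^D\bigl(\CAP_{a,b}(\bs,\theta)\bigr)
\quad\Longleftrightarrow\quad
\angle(\bv,\bs)\leq\theta+\psi\bigl(r_{a,b}(t),t\bigr).
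\end{equation}
Hence, whatever $\bs$ is,
\begin{equation}\label{eq:capprob}
\Prob{\bY\in\Gamma^D\bigl(\CAP_{a,b}(\bs,\theta)\bigr)}
=\int_0^\infty\Omega\bigl(\theta+\psi(r_{a,b}(t),t)\bigr)f(t)\id t .
\end{equation}
\end{prop}

\textit{Proof:} See Appendix~\ref{app:cap}.\hfill$\blacksquare$

\begin{theorem}[Achievability; {\cite[Theorems~3 and~4]{SDIW}}]\label{thm:ach}
The shape-gain scheme is $D$-admissible, has rate $R=R_G+R_S$, and satisfies
\begin{equation}\label{eq:ach}
\Prob{\MAYBE}=\sum_{k=1}^{2^{nR_G}}\int_{r_{k-1}}^{r_k}f(r)\id r\cdot
\int_0^\infty\Omega\bigl(\theta+\psi(r_{r_{k-1},r_k}(t),t)\bigr)f(t)\id t .
\end{equation}
If a genie reveals $\norm{\bX}$ and the thin cap of that radius is used in
\eqref{eq:rule}, then there are again no false negatives, and $\Prob{\MAYBE}$
equals
\begin{equation}\label{eq:B}
B(\theta)\triangleq\int_0^\infty\!\!\int_0^\infty
\Omega\bigl(\theta+\psi(r,t)\bigr)f(r)f(t)\id r\id t .
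\end{equation}
\end{theorem}

\textit{Proof:} Every $\bx$ lies in the cap named by its signature, which gives
admissibility. The query $\bY$ is independent of $\bX$. Given $\bX$, the
probability of \eqref{eq:rule} is therefore \eqref{eq:capprob} with
$[a,b]=[r_{k-1},r_k]$, and it does not depend on $l$. Averaging over $k$ gives
\eqref{eq:ach}. With the genie, take $a=b=\norm{\bX}$
instead.\hfill$\blacksquare$

\smallskip
A decoder that expands the quantization cell itself, rather than the cap
containing it, answers $\MAYBE$ on a subset of \eqref{eq:rule}. For that
decoder, \eqref{eq:ach} and \eqref{eq:B} are upper bounds, which is how they
are stated in \cite{SDIW}.

\smallskip
\noindent\textit{Remark 1:} The cases of \cite[Propositions~1 and~2]{SDIW} can
be read off the integrand of \eqref{eq:capprob}.
\begin{itemize}
\item The angle $\psi(r_{a,b}(t),t)$ is $-\infty$, and the integrand is $0$,
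when no $r\in[a,b]$ has $|r-t|\leq\sqrt{nD}$. This means $t<a-\sqrt{nD}$ or
$t>b+\sqrt{nD}$.
\item We have $r_{a,b}(t)=a$ for $t^2\leq a^2+nD$, and $r_{a,b}(t)=b$ for
$t^2\geq b^2+nD$. These are the two arccosine branches. In between,
$\kappa=\sqrt{t^2-nD}/t$, so $\psi=\arcsin(\sqrt{nD}/t)$.
\item The ``degenerate'' case is $t\leq\sqrt{nD-a^2\sin^2\theta}-a\cos\theta$.
For $\theta\leq\pi/2$ it gives $t^2+2at\cos\theta+a^2\leq nD$. Then
$\psi(a,t)\geq\pi-\theta$, and the factor $\Omega$ equals $1$.
\end{itemize}
The restriction $\theta\leq\pi/2$ is implicit in the formulas of \cite{SDIW}.
Proposition~\ref{prop:cap} does not need it.

\section{Converse}\label{sec:conv}

\subsection{A Lower Bound for All Schemes}

The function $B$ of \eqref{eq:B} also limits systems that have no shape-gain
structure.

\begin{theorem}[Converse]\label{thm:conv}
For every $D$-admissible system of rate $R$ and every $\alpha\in(0,\pi)$,
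\begin{equation}\label{eq:conv}
\Prob{\MAYBE}\geq\bigl(1-2^{nR}\,\Omega(\alpha)\bigr)\,B(\alpha).
\end{equation}
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:conv}.\hfill$\blacksquare$

\subsection{Comparison With the Known Bounds}\label{sec:compare}

Keeping only a square of the domain of integration in \eqref{eq:B} gives the
earlier converse.

\begin{cor}[cf.\ {\cite[Theorem~5]{SDIW}}]\label{cor:old}
Let $0<\eta\leq1$ and $\delta\triangleq1-\sqrt{1-\eta}$, and suppose that
$0\leq\sqrt D-2\delta\leq2$. Put $D''\triangleq(\sqrt D-2\delta)^2$ and
$\theta_{D''}\triangleq\arccos(1-D''/2)$. If $c,p^*\in(0,1)$ and
$R\leq\frac1n\log_2\frac{1-c}{p^*}$, then every $D$-admissible system of rate
$R$ satisfies
\[
\Prob{\MAYBE}\geq c\cdot\Omega\bigl(\theta_{D''}+\Omega^{-1}(p^*)\bigr)\cdot
\left(\int_{\sqrt{n(1-\eta)}}^{\sqrt{n(1+\eta)}}f(r)\id r\right)^{2}.
\]
\end{cor}

\textit{Proof:} Take $\alpha=\Omega^{-1}(p^*)$, so that the first factor in
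\eqref{eq:conv} is at least $c$. Since $\sqrt{1+\eta}-1\leq\delta$, any $r,t$ in
the interval of integration are within $\delta\sqrt n$ of $\sqrt n$. For unit
vectors with $\angle(\bu,\bv)=\theta_{D''}$ we have
$\norm{\bu-\bv}=\sqrt{D''}$, and so
\[
\norm{r\bu-t\bv}\leq\delta\sqrt n+\sqrt{nD''}+\delta\sqrt n=\sqrt{nD}.
\]
By \eqref{eq:key}, $\psi(r,t)\geq\theta_{D''}$ on this square. Insert this into
\eqref{eq:B}.\hfill$\blacksquare$

\smallskip
\noindent\textit{Remark 2:} In \cite{SDIW} the reduced thresholds are written
as $D'=(\sqrt D-\delta)^2$ and $D''=(\sqrt{D'}-\delta)^2$, subject to
$D>D'>D''$. We read the two brackets as distances, and hence as nonnegative.
Taken formally, the condition $D>D'>D''$ also admits
$\sqrt D/2<\delta<2\sqrt D/3$, where the second bracket is negative.
Corollary~\ref{cor:old} makes no claim for those values. The condition
$D''\leq4$ only ensures that $\theta_{D''}$ is defined.
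Theorem~\ref{thm:conv} itself involves neither condition.

\smallskip
Theorem~\ref{thm:conv} can also be compared directly with achievability.
Consider a spherical code of rate $R_S$, covering angle $\theta\in(0,\pi)$ and
density $\vartheta=2^{nR_S}\Omega(\theta)$. With the genie it attains
$B(\theta)$. On the other hand, \eqref{eq:conv} with $\alpha=\theta$ shows that
for every admissible system
\begin{equation}\label{eq:sandwich}
R\leq R_S-\tfrac1n\log_2(2\vartheta)
\quad\Longrightarrow\quad\Prob{\MAYBE}\geq\tfrac12B(\theta).
\end{equation}
For $n\geq4$ and $\theta<\pi/2$ there are coverings with
$\vartheta=O(n\log n)$ \cite{Dumer}. With these, the genie-aided curve becomes
a converse after a rate shift of $O(\log n/n)$ and a factor of two.

As an illustration, take $n=25$ and $D=0.1$. The genie-aided curve computed in
\cite{SDIW} has the value $2.02\cdot10^{-5}$ at $R_S\approx1.575$, with
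$\frac1n\log_2\vartheta\approx0.325$. If we rely on these numbers,
\eqref{eq:sandwich} shows that $\Prob{\MAYBE}=10^{-5}$ requires a rate above
$1.2$. The interval reported in \cite{SDIW} for this rate is $[0.75,1.8]$.

\section{Conclusion}\label{sec:concl}

For independent standard Gaussian vectors, both finite blocklength bounds come
from the equivalence \eqref{eq:key}. Maximizing $\psi$ over a gain interval
gives the achievability theorem. Applying isoperimetry at each pair of gains
gives a converse in terms of the genie-aided bound. We have not estimated the
cost of quantizing the gain, which is the difference between \eqref{eq:ach} and
\eqref{eq:B}.

\appendices

\section{}\label{app:cap}

\textit{Proof of Proposition~\ref{prop:cap}:} Among unit vectors $\bu$ with
$\angle(\bu,\bs)\leq\theta$, the least value of $\angle(\bu,\bv)$ is
$(\angle(\bv,\bs)-\theta)_+$. The triangle inequality gives this as a lower
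bound, and it is attained on a shortest arc from $\bs$ to $\bv$. Since
$\psi\in[0,\pi]\cup\{-\infty\}$, it follows from \eqref{eq:key} that $t\bv$
lies in the expanded cap if and only if
\[
\angle(\bv,\bs)\leq\theta+\psi(r,t)\quad\text{for some finite }r\in[a,b].
\]
The function $r\mapsto r+(t^2-nD)/r$ decreases up to $\sqrt{(t^2-nD)_+}$ and
increases afterwards. The same holds for $\kappa(\cdot,t)$ on $[0,\infty)$, by
our choice of $\kappa(0,t)$. So on $[a,b]$ the point $r_{a,b}(t)$ minimizes
$\kappa$ and maximizes $\psi$, which proves \eqref{eq:slice}. Conditioning on
$\norm{\bY}=t$ gives \eqref{eq:capprob}.\hfill$\blacksquare$

\section{}\label{app:conv}

We use L\'evy's isoperimetric inequality \cite{Levy}, which is proved in
Appendix~\ref{app:levy}.

\begin{lemnonum}
Let $\alpha\in(0,\pi)$ and $\beta\geq0$, and let $A\subseteq\cS$ be closed with
$\sigma(A)\geq\Omega(\alpha)$. Then the points at angle at most $\beta$ from
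$A$ have measure at least $\Omega(\alpha+\beta)$.
\end{lemnonum}

\textit{Proof of Theorem~\ref{thm:conv}:} Fix $r,t>0$. The cells
$A_i=\{\bu\in\cS:Q(r\bu)=i\}$ partition the sphere. Call $i$ large if
$\sigma(A_i)>\Omega(\alpha)$. The other cells have total measure at most
$2^{nR}\Omega(\alpha)$.

By \eqref{eq:key} and admissibility, $g(i,t\bv)=\MAYBE$ whenever $\bv$ is
within angle $\psi(r,t)$ of a point of $A_i$. If $i$ is large, then $A_i$ has a
closed subset of measure at least $\Omega(\alpha)$. By the lemma, the set of
such $\bv$ then has measure at least $\Omega(\alpha+\psi(r,t))$. (This is
trivial if $\psi(r,t)=-\infty$.) Given the gains, the two shapes are independent
and uniform, so
\[
\Prob{\MAYBE\mid\norm{\bX}=r,\ \norm{\bY}=t}
\geq\sum_{i\text{ large}}\sigma(A_i)\,\Omega\bigl(\alpha+\psi(r,t)\bigr)
\geq\bigl(1-2^{nR}\Omega(\alpha)\bigr)\,\Omega\bigl(\alpha+\psi(r,t)\bigr).
\]
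Integrate against $f(r)f(t)$.\hfill$\blacksquare$

\section{}\label{app:levy}

This appendix is not new and is not needed for achievability. It is a version
of Benyamini's proof by two-point symmetrization \cite{Benyamini}; see also
\cite{Schechtman}.

\textit{Proof of the lemma:} We may assume $\beta>0$. Let $N(C)$ be the open
set of points at angle less than $\beta$ from $C$. Fix $\be\in\cS$ and put
$J(C)=\int_C(1+\bu^T\be)\id\sigma(\bu)$. Let $\mathcal F$ be the family of
nonempty closed sets $C\subseteq\cS$ with
\[
\sigma(C)\geq\sigma(A)\quad\text{and}\quad\sigma(N(C))\leq\sigma(N(A)).
\]
The nonempty closed subsets of $\cS$ form a compact space in the Hausdorff
metric. If $C_j\to C$, then $\limsup 1_{C_j}\leq1_C$ and
$\liminf1_{N(C_j)}\geq1_{N(C)}$ pointwise. By Fatou's lemma, $\mathcal F$ is
closed and $J$ is upper semicontinuous. As $A\in\mathcal F$, some
$C\in\mathcal F$ maximizes $J$.

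It suffices to show that $C$ contains every $\bx\in\cS$ with
$\angle(\bx,\be)<\alpha$. In that case $N(C)$ contains all points at angle less
than $\alpha+\beta$ from $\be$, and
$\sigma(N(A))\geq\sigma(N(C))\geq\Omega(\alpha+\beta)$.

Suppose that such an $\bx$ is not in $C$. Then $C$ misses a neighborhood of
$\bx$. Since $\sigma(C)\geq\Omega(\alpha)$, there is a $\by\in\cS$ with
$\angle(\by,\be)>\alpha$ all of whose neighborhoods meet $C$ in positive
measure. Let $\tau$ be the reflection that exchanges $\bx$ and $\by$, and let
$H=\{\bu\in\cS:\bu^T(\bx-\by)\geq0\}$. Both $\bx$ and $\be$ are interior to
$H$. For $E\subseteq\cS$, define
\[
E^*=(E\cap\tau E)\cup\bigl((E\cup\tau E)\cap H\bigr).
\]
This operation moves each point of $E\setminus H$ to its mirror image, unless
the image is already in $E$. It preserves measure and closedness. Every moved
point comes strictly closer to $\be$, and all points of $C$ near $\by$ are
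moved. Hence $J(C^*)>J(C)$.

To reach a contradiction, we check that $N(C^*)\subseteq N(C)^*$, which gives
$C^*\in\mathcal F$. Let $\angle(\bv,\bp)<\beta$ with $\bp\in C^*$.
\begin{itemize}
\item If $\bp\in C\cap\tau C$, then $\bv\in N(C)\cap\tau N(C)$.
\item If $\bp\in(C\cup\tau C)\cap H$ and $\bv\in H$, then
$\bv\in(N(C)\cup\tau N(C))\cap H$.
\item If $\bp\in(C\cup\tau C)\cap H$ and $\bv\notin H$, then
$\angle(\tau\bv,\bp)\leq\angle(\bv,\bp)$. So $\bv$ and $\tau\bv$ are both at
angle less than $\beta$ from $\bp$, and therefore also from $\tau\bp$. One of
$\bp,\tau\bp$ lies in $C$, so $\bv\in N(C)\cap\tau N(C)$.
\end{itemize}
In each case $\bv\in N(C)^*$.\hfill$\blacksquare$

\end{document}
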